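# Particle filter with rejection control and an exactly known error distribution for the marginal likelihood

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Particle filters estimate the marginal likelihood $Z$ of a state space model without bias, but the distribution of the error is unknown and changes with the model, the data and the tuning. We construct, from runs of a particle filter with rejection control, an estimator $R$ such that $m(\log R-\log Z)$ is *exactly standard logistic*, where $m$ is any positive integer chosen by the user. This gives confidence intervals of prescribed width and exact coverage, and an unbiased likelihood estimator whose relative error has the same distribution at every parameter value. The method needs a simulator of the dynamics, bounded likelihoods and an upper bound on a stability constant. That bound affects only a lower-order term of the cost. The leading term is within a universal factor of the cost of averaging ordinary filter runs. For mixing models we also determine the minimax cost of estimating $Z$ up to a universal constant, and attain it with the exact error distribution.

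**Index Terms:** particle filters, rejection control, marginal likelihood, exact confidence intervals, pivotal quantity

## 1. INTRODUCTION

Rejection control [1] replaces particles of low weight by new ones, and Peters et al. [2] combined it with resampling. Kudlicka et al. [3] obtained an unbiased estimator of the marginal likelihood for this filter, extending the one for the alive particle filter [4]. Sherlock et al. [5] recently gave a related unbiased filter with bounded cost. The applications that motivate [3] are reliable confidence intervals, model comparison and particle marginal Metropolis–Hastings (PMMH, [6]).

All three depend on the whole distribution of the error, which is only known approximately. Limit theorems and variance estimators [7, 8] give asymptotic intervals, and moment bounds [9] give conservative ones. The tuning theory of PMMH [10, 11] *assumes* that the error distribution does not depend on the parameter.

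Exact error distributions are known in simpler problems. Huber obtained them for the mean of a bounded variable [12] and of a Poisson variable [13]. Applied to a particle filter, the first method typically needs a number of runs exponential in the number of observations. The second is used for normalizing constants through [14], which requires exact samples from a continuum of distributions. Bennett's method [15] and bidirectional Monte Carlo [16] combine forward and reverse simulations, as we will. Their error distributions depend on the problem; see [17] for recent finite-sample bounds.

Our contribution is an estimator with one and the same explicit error distribution for all admissible models, data sets, thresholds and numbers of particles. Tuning affects only its running time. To our knowledge, no such estimator with cost polynomial in the number of observations was available, even for mixing models. We also prove that its cost is minimax optimal for such models, that a stability bound of some kind is needed, and that an exactly log-normal error is impossible.

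## 2. BACKGROUND

### 2.1 State space model

Let $x_0\sim\mu_0$, $x_t\sim f_t(\cdot|x_{t-1})$ and $y_t\sim g_t(\cdot|x_t)$ for $t=1,\dots,T$. The observations are fixed, and we write

$$g_t(x)=g_t(y_t|x),\qquad Z_t=p(y_{1:t}),\qquad h_{t,s}(x)=p(y_{t+1:s}\mid x_t=x),$$

with $Z_0=1$, $h_{t,t}=1$ and $Z=Z_T$. Let $Q$ be the distribution of $x_{0:T}$ given $y_{1:T}$.

Throughout, we assume that $h_{t-1,t}>0$ everywhere, so that rejection loops terminate, and that finite bounds $\bar g_t\ge\sup g_t$ are known. The unknown numbers

$$p_0=1,\qquad p_t=\frac{Z_t}{\bar g_tZ_{t-1}}\in(0,1]$$

are small at outliers.

An algorithm may evaluate $g_t$ and draw from $\mu_0$ or $f_t(\cdot|x)$. Each such draw is a *propagation*, and *cost* means the expected number of propagations. The notation $O(\cdot)$ hides only universal constants.

### 2.2 Particle filter with rejection control

We use the filter of [3] (PF-RC) with thresholds $0\le c_t\le\bar g_t$ and particle numbers $N_t\ge1$. It starts with $N_0$ draws from $\mu_0$, each of weight 1.

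At time $t$, a candidate $x$ is obtained by choosing a previous particle in proportion to its weight and propagating it. The candidate is accepted with probability $\min(1,g_t(x)/c_t)$, and then has weight $\max(g_t(x),c_t)$. Candidates are drawn until $N_t+1$ have been accepted, and the last one is discarded. If $P_t$ is the number of candidates, the run returns

$$U=\prod_{t=1}^T\frac{\sum_{i=1}^{N_t}w_t^{(i)}}{P_t-1}.\tag{1}$$

By [3], $\mathbb E U=Z$. The run also returns the trajectory $X$ of a final particle chosen in proportion to its weight.

When $c_t=0$ every candidate is accepted, so the bootstrap filter is included. A run in which all weights vanish returns $U=0$. Since $U\le\prod_t\bar g_t$, the relative variance $\sigma^2=\operatorname{var}(U/Z)$ is finite.

## 3. ESTIMATOR WITH AN EXACTLY KNOWN ERROR DISTRIBUTION

### 3.1 The algorithm

Besides these *ordinary* runs we use an analogue of conditional sequential Monte Carlo [6]. A *conditional run* takes a trajectory $x_{0:T}$ with all $g_t(x_t)>0$ and fixes the first particle at each time to be $x_t$. For $t\ge1$ this particle has weight $\max(g_t(x_t),c_t)$ and counts as one accepted candidate. Everything else is unchanged. We denote the resulting value of (1) by $V$.

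Algorithm 1 shrinks an interval, from below with ordinary runs and from above with the help of conditional runs, until its ends meet.

> **Algorithm 1.** Input: an integer $m\ge1$.
>
> Set $L\gets0$ and $H\gets\infty$. For rounds $j=0,1,2,\dots$:
>
> 1. Set $n\gets\lceil(3/2)^j\rceil$, draw $\xi\sim\text{Uniform}(0,1)$ and toss a fair coin.
> 2. On **heads**, compute $\bar U_1,\dots,\bar U_m$, each the average of $n$ ordinary runs. Set $A\gets(\bar U_1\cdots\bar U_m/\xi)^{1/m}$. If $A\ge H$, return $R=H$. Otherwise set $L\gets\max(L,A)$.
> 3. On **tails**, compute $\bar V_1,\dots,\bar V_m$, each the average of $n-1$ ordinary runs and one conditional run given a new draw from $Q$. Set $D\gets(\xi\,\bar V_1\cdots\bar V_m)^{1/m}$. If $D\le L$, return $R=L$. Otherwise set $H\gets\min(H,D)$.
>
> All runs are independent.

**Theorem 1.** *Let the thresholds and particle numbers be arbitrary.*

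*(a) Algorithm 1 stops almost surely, and*

$$\mathbb P(R\le z)=\frac{z^m}{z^m+Z^m}\qquad\text{for all }z>0.\tag{2}$$

*(b) In expectation it uses $O(m+\sigma^2m^2)$ ordinary runs and $O(m\log(2+\sigma^2m))$ conditional runs.*

*(c) If $\sigma>0$ and every round uses $n=\lceil m\sigma^2/4\rceil$ instead, then (a) still holds. As $m\to\infty$, the two expected numbers of runs are at most $(2.37+o(1))\sigma^2m^2$ and $O(m)$.*

*Proof.* See Appendix A.

For a single value of $z$, the algorithm decides whether $R>z$ by the two-coin method of [18], applied to Bennett's identity [15]. We make these decisions consistently for all $z$ at once, by a monotone coupling in the spirit of [19]. The products replace $Z$ by $Z^m$, which makes the distribution narrow while using few draws from $Q$.

By (2), $\log R$ is unbiased for $\log Z$ and has variance $\pi^2/(3m^2)$. For $m\ge3$, the moments of the log-logistic distribution give

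$$\widehat Z=\frac{\sin(\pi/m)}{\pi/m}\,R,\qquad \mathbb E\widehat Z=Z,\qquad \operatorname{var}\frac{\widehat Z}{Z}=\frac{\tan(\pi/m)}{\pi/m}-1.\tag{3}$$

A plain average needs asymptotically $3\sigma^2m^2/\pi^2$ runs to reach this variance. Variant (c) therefore uses asymptotically fewer than eight times as many runs. Algorithm 1 itself does not need to know $\sigma$.

Kudlicka et al. [3] showed that dynamic thresholds can bias (1). In Algorithm 1, the thresholds, the particle numbers and $n$ may be chosen before each round by any rule based on earlier rounds. The proof shows that (2) is unaffected, provided the algorithm stops almost surely.

### 3.2 Implementation using only the simulator

To produce the draws from $Q$, it suffices that either of the following conditions holds.

**(W)** A number $\alpha$ is known such that $1/p_t\le\alpha$ and $g_t(x)h_{t,s}(x)\le\alpha Z_s/Z_{t-1}$ for all $x$ and $1\le t\le s\le T$.

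**(M)** Numbers $B_0,\dots,B_{T-1}$ are known such that $h_{t,s}(x)\le B_t\,h_{t,s}(x')$ for all $x,x'$ and $0\le t<s\le T$.

Condition (W) is of the kind used in [20]. Every model of Section 2.1 satisfies it for some finite $\alpha$. Condition (M) is a mixing condition as in [9]. It holds for all data sets if $f_{t+1}(\cdot|x)\le B_tf_{t+1}(\cdot|x')$ for all $x,x'$. Under (M), put $B_T=1$ and

$$S=\sum_{t=0}^T\sqrt{B_t/p_t}.$$

Let $\kappa$ be the cost of an ordinary run, and $\kappa^*$ that of a conditional run whose trajectory has distribution $Q$. The latter is always finite, by (7) below.

**Theorem 2.** *(a) Under (W) or (M), an estimator satisfying (2) can be computed at cost*

$$O\Big(\kappa\,(m+\sigma^2m^2)+(\kappa^*+\kappa_Q)\,m\log(2+\sigma^2m)\Big),\tag{4}$$

*where $\kappa_Q=\alpha T^2(1+T\log\alpha)$ under (W) and $\kappa_Q=S^2$ under (M).*

*(b) Under (M), take $c_t=\bar g_t$ and choose the $N_t$ by the pilot runs of Lemma 5. Then (2) holds and the total cost, including the pilot runs, is $O(S^2m^2)$. No knowledge of the $p_t$ is needed.*

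*Proof.* See Appendix B.

A pessimistic value of $\alpha$ or $B_t$ enters (4) only through $\kappa_Q$, so it does not affect the term in $m^2$. If the $B_t$ and $1/p_t$ are bounded, the cost in (b) is of order $T^2m^2$.

As in Lee et al. [21], the draws from $Q$ combine conditional runs with a Bernoulli factory. The pilot runs implement a square-root allocation of Neyman's type, compare [8].

### 3.3 Lower bounds

The next result applies to all algorithms that access the model as in Section 2.1 and stop almost surely. Their outputs $\widetilde Z$ may be biased.

**Theorem 3.** *(a) Fix $B_0,\dots,B_{T-1}\ge2$, numbers $0<p_t\le1/B_{t-1}$ for $t\ge1$, $0<\varepsilon\le1/12$ and $0<\delta\le1/4$. Suppose that $\mathbb P(|\log(\widetilde Z/Z)|\le\varepsilon)\ge1-\delta$ for all models satisfying (M) with these $B_t$. Then, on one such model with three states and the given $p_t$, the cost is at least*

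$$\frac{S^2\log(1/\delta)}{3456\,\varepsilon^2}.$$

*(b) Suppose that $\mathbb P(|\log(\widetilde Z/Z)|\le1/2)\ge3/4$ for all models, with no stability bound supplied. Take any model with $\prod_tp_t\le1/3$, and add an unreachable absorbing state at which $g_t=\bar g_t$. On this model the cost is at least $1/(6\prod_tp_t)$.*

*(c) Suppose that $\widetilde Z/Z$ has the same distribution, other than the point mass at zero, for all models with $T=1$ that satisfy (M) with $B_0=1$. Then this distribution has an infinite moment. In particular it is neither log-normal nor bounded.*

*Proof.* See Appendix C.

The bound in (a) is attained up to a universal constant, in all parameters simultaneously. With $m=\lceil2/\varepsilon\rceil$, equation (2) gives $\mathbb P(|\log(R/Z)|>\varepsilon)<1/4$. By Hoeffding's inequality, the median of an odd number $k\ge8\log(1/\delta)$ of independent copies fails with probability at most $\delta$. Its error distribution is again known exactly. For the smallest such $k$, its cost is $O(S^2\log(1/\delta)/\varepsilon^2)$.

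## 4. EXAMPLES

### 4.1 Confidence intervals, model comparison and PMMH

The interval

$$\log R\;\pm\;\frac1m\log\frac{2-\delta}{\delta}$$

contains $\log Z$ with probability exactly $1-\delta$. For example, $m=37$ gives a 95% interval of half-width just under $0.1$, whatever the model and the data.

For two models with independent estimates $R_1$ and $R_2$, the error in the log Bayes factor is $1/m$ times a difference of independent standard logistic variables. Bayes factors therefore have exact intervals too. Moreover, $R^a\sin(\pi a/m)/(\pi a/m)$ is a positive unbiased estimator of $Z^a$ whenever $0<|a|<m$.

Suppose that (W) or (M) holds at each value of a parameter $\theta$, with constants that may depend on $\theta$. Then PMMH using (3) has noise whose distribution is exactly independent of $\theta$, as assumed in [10, 11]. By Theorem 3(c), the further common assumption of Gaussian noise cannot be made exact in this generality.

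### 4.2 A series with one outlier

Let the states be independent and the $g_t$ be indicators. Let $p_t=1/2$, except at one time where $p_t=T^{-2}$.

A bootstrap filter with $N$ particles has relative variance at least of order $T^2/N$ and cost of order $NT$. PF-RC with positive thresholds and a common $N$ has relative variance at least of order $T/N$ and cost at least $NT^2$. In both cases the product of cost and variance is at least of order $T^3$.

Here $B_t=1$ and $S=O(T)$, so Theorem 2(b) reduces this product to $O(T^2)$ while also giving the exact error distribution.

## 5. DISCUSSION AND CONCLUSION

We have shown that the error of a marginal likelihood estimator can be given a fixed, explicit distribution at essentially the usual cost of particle filtering. The main restriction is that a valid stability bound must be supplied, unless exact posterior draws are available by other means. Theorem 3(b) shows that without such information the cost is exponential.

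If the independent draws from $Q$ are only accurate to $\tau$ in total variation, a coupling shows that (2) holds up to $\tau$ times the expected number of conditional runs in Theorem 1. This may be the more practical option, since the constants of our exact sampler are large. We have not run numerical experiments. We also do not know whether the factor of eight in Section 3.1 can be reduced to one.

## APPENDIX A. PROOF OF THE EXACT ERROR DISTRIBUTION

Write $\mathbb E_x$ for expectation in a conditional run given $x=x_{0:T}$. Let $q_t$ be the probability that a candidate at time $t$ is accepted, given the particles at time $t-1$.

**Lemma 1.** *For every measurable $\varphi\ge0$,*

$$\mathbb E[U\varphi(U,X,P_{1:T})]=Z\int Q(dx)\,\mathbb E_x[\varphi(V,x,P_{1:T})].\tag{5}$$

*Proof.* Let $W_t$ be the total weight at time $t$, and $a_t(x)$ the acceptance probability of a candidate $x$. Given the past of an ordinary run, the pairs (ancestor, state) of the retained particles are independent, with distribution

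$$\frac{w_{t-1}^{(i)}}{W_{t-1}}\,f_t(dx|x_{t-1}^{(i)})\,\frac{a_t(x)}{q_t}.$$

They are independent of $P_t$, whose mass function is $\operatorname{nb}(\cdot\,;N_t+1,q_t)$, where $\operatorname{nb}(d;N,q)=\binom{d-1}{N-1}q^N(1-q)^{d-N}$. Directly from this formula,

$$\frac{\operatorname{nb}(d;N+1,q)}{d-1}=\frac qN\operatorname{nb}(d-1;N,q).\tag{6}$$

Fix the indices $i_0,\dots,i_T$ of the selected trajectory $x$ and the counts $P_t=d_t$. Multiply the joint distribution of the run by $U$. Apart from the sampling distributions of the other particles, the factors are

$$\mu_0(dx_0)\prod_{t=1}^T\left[\frac{w_{t-1}^{(i_{t-1})}}{W_{t-1}}f_t(dx_t|x_{t-1})\frac{a_t(x_t)}{q_t}\cdot\frac{W_t\operatorname{nb}(d_t;N_t+1,q_t)}{d_t-1}\right]\frac{w_T^{(i_T)}}{W_T}.$$

The $W_t$ telescope, $W_0=N_0$, and $w_t^{(i_t)}a_t(x_t)=g_t(x_t)$. By (6), the expression equals

$$\frac{Z\,Q(dx)}{N_0\cdots N_T}\prod_{t=1}^T\operatorname{nb}(d_t-1;N_t,q_t).$$

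In a conditional run, $P_t-1$ is the number of candidates needed for $N_t$ acceptances. The last product and the omitted factors therefore form the distribution of a conditional run with the fixed particles in positions $i_t$. These positions do not affect the distribution of $(V,P_{1:T})$. Summing over them proves (5). ∎

This also bounds $\kappa^*$. Given an ordinary run up to time $t$, the product of the later factors of (1) has mean $\sum_iw_t^{(i)}h_{t,T}(x_t^{(i)})/W_t$ [3, Lemma 3]. Hence $\mathbb E[U(P_t-1)]\le Z_{t-1}N_t\bar g_t\sup h_{t,T}$, and (5) gives

$$\kappa^*\le\sum_{t=0}^T\frac{N_t}{p_t}\cdot\frac{\sup h_{t,T}}{Z/Z_t}.\tag{7}$$

The last fraction is at most $\alpha$ under (W) and at most $B_t$ under (M).

**Lemma 2.** *Fix $n$, and let $F=\bar U_1\cdots\bar U_m$. Let $A$ and $D$ be distributed as in steps 2 and 3 of Algorithm 1. For all $z>0$,*

$$z^m\,\mathbb P(A>z)=\mathbb E\min(F,z^m)=Z^m\,\mathbb P(D\le z).$$

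*Proof.* Let $U$ be the first of the runs averaged in $\bar U_1$. Symmetry and Lemma 1 give

$$\mathbb E[\bar U_1\varphi(\bar U_1)]=\mathbb E[U\varphi(\bar U_1)]=Z\,\mathbb E\varphi(\bar V_1).$$

Put $G=\bar V_1\cdots\bar V_m>0$. Applying this identity to each independent factor gives $\mathbb E[F\varphi(F)]=Z^m\mathbb E\varphi(G)$. Integrating out $\xi$, we obtain

$$\mathbb P(A>z)=\mathbb E\min(1,F/z^m),\qquad \mathbb P(D\le z)=\mathbb E\min(1,z^m/G)=Z^{-m}\mathbb E\min(F,z^m).\qquad∎$$

**Proof of Theorem 1.**

*Termination and part (b).* Once one round has produced $A>Z$ and another $D\le Z$, the algorithm has stopped. By Lemma 2, each of these two events has probability $\omega_j/2$ in round $j$, where

$$\omega_j=\mathbb E\min(1,F/Z^m)=1-\tfrac12\mathbb E|F/Z^m-1|.$$

Round $j$ is therefore performed with probability at most $2\prod_{i<j}(1-\omega_i/2)$.

Let $J\ge0$ be the least integer with $(3/2)^J\ge m\sigma^2$. In round $J+l$, with $l\ge0$,

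$$\operatorname{var}(F/Z^m)=(1+\sigma^2/n)^m-1\le2(2/3)^l.$$

Hence $1-\omega_{J+l}/2\le\frac12\big(1+(2/3)^{l/2}\big)$. The product of the factors $1+(2/3)^{l/2}$ converges, so round $J+l$ is performed with probability $O(2^{-l})$. This proves termination.

Round $j$ uses at most $2m(3/2)^j$ ordinary runs and $m$ conditional runs. The expected totals are $O(m(3/2)^J)$ and $O(m(J+1))$, which proves (b).

*Part (a).* Fix $z>0$. Call a round *up* if it produces $A>z$, and *down* if it produces $D\le z$. Until the first round of either kind, we have $L\le z<H$ and the algorithm cannot stop.

While the algorithm runs, $L<H$, $L$ never decreases and $H$ never increases. If the first round of either kind is up, it either returns $H>z$ or makes $L>z$. In both cases $R>z$. If it is down, it either returns $L\le z$ or makes $H\le z$. In both cases $R\le z$.

By Lemma 2, given the earlier rounds, a round is up with $(Z/z)^m$ times the probability that it is down. Summing over the index of the first round of either kind gives

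$$\mathbb P(R>z)=(Z/z)^m\,\mathbb P(R\le z),$$

which is (2). This argument allows the tuning of a round to depend on earlier rounds.

*Part (c).* Now $\omega_j=\omega>0$ is constant. The expected number of rounds until both $A>Z$ and $D\le Z$ have occurred is $1/\omega+2/\omega=3/\omega$. The proof of (a) is unchanged.

Put $e_i=\bar U_i/Z-1$. As $m\to\infty$, the central limit theorem gives $\sum_ie_i\Rightarrow\mathcal N(0,4)$. The variables $ne_1^2$ are uniformly integrable, so $\sum_ie_i^2\to4$ and $\max_i|e_i|\to0$ in probability. Expanding $\log(1+e_i)$ gives $F/Z^m\Rightarrow\exp\mathcal N(-2,4)$.

Thus $\omega\to2\Phi(-1)>0.317$, where $\Phi$ is the standard normal distribution function. The expected numbers of runs are at most $3mn/\omega$ and $3m/\omega$, which proves (c). ∎

## APPENDIX B. PROOF OF THE COST BOUNDS

Whether a run is started is always decided before it is simulated. We may therefore bound total costs by multiplying expected numbers of runs by bounds on their cost.

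A *$u$-coin* is a Bernoulli($u$) variable. We use the following case of [22, Theorem 1]: there is an algorithm that, for any unknown $u\le1/3$, produces a $2u$-coin from independent $u$-coins and uses at most 57 of them in expectation.

**Lemma 3.** *Suppose that we can simulate a variable $Y>0$, and that we know $C\ge1$ such that*

$$\mathbb EY\le Z,\qquad\mathbb E[Z/Y]\le C,\qquad\sup_x\mathbb E_xV\le CZ.$$

*Then an exact draw from $Q$ takes, in expectation, $O(C^3)$ ordinary runs, conditional runs and draws of $Y$.*

*Proof.* Draw one copy $z$ of $Y$, condition on it, and put $r=Z/z$. Define

$$a(x)=\mathbb E_x\frac z{z+V},\qquad b=\frac1{2C^2}\,\mathbb E\frac z{z+Y}.$$

One conditional run gives an $a(x)$-coin, and one draw of $Y$ gives a $b$-coin. The function $z/(z+y)$ is convex in $y$ and concave in $1/y$. Jensen's inequality therefore gives

$$a(x)\ge\frac1{1+Cr},\qquad\frac1{2C^2(1+r)}\le b\le\frac1{2C(C+r)}\le\frac{a(x)}2.$$

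We first construct a $b/a(x)$-coin. Repeatedly choose one of the two coins uniformly and flip it, until a success occurs. That success comes from the $b$-coin with probability $u=b/(a(x)+b)\le1/3$. The expected number of flips is at most $2/a(x)$.

Next draw $k\ge1$ with probability $2^{-k}$, and report success if $k$ independent $2u$-coins all succeed. The probability of success is $\sum_{k\ge1}u^k=b/a(x)$. The expected number of flips of the two original coins is at most $2\cdot57\cdot2/a(x)=228/a(x)$.

Now repeat the following attempt until it succeeds. Perform an ordinary run. Continue with probability $U/(z+U)$, and then accept $X$ with probability $b/a(X)$.

By Lemma 1, the subprobability distribution of $X$ after the first test is $r\,a(x)Q(dx)$. After the second it is $rb\,Q(dx)$. The accepted trajectory therefore has distribution $Q$, for every $z$.

An attempt uses at most $1+228r$ runs and draws in expectation, and succeeds with probability $rb$. The expected total is at most $2C^2(1/r+229+228r)$. Averaging over $z$, with $\mathbb E[1/r]\le1$ and $\mathbb Er\le C$, completes the proof. ∎

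**Lemma 4.** *Assume (M). Let $c_t=\bar g_t$, and suppose that the numbers $\beta_t=B_t/(N_t-1)$ satisfy $\sum_{t=0}^T\beta_t\le1/10$. In an ordinary run and in every conditional run,*

$$\mathbb E[q_t/p_t]\le2,\qquad\mathbb E[p_t/q_t]\le2,\tag{8}$$

*and the cost is at most $3\sum_{t=0}^TN_t/p_t$. Moreover, $\mathbb E[Z/U]\le2$, $\sup_x\mathbb E_xV\le2Z$ and $\sigma^2\le1$.*

*Proof.* All weights at time $t\ge1$ equal $\bar g_t$. Let $\eta_t$ be the empirical distribution of the particles. Let $\phi_t$ be the distribution of a newly accepted particle given the past, with $\phi_0=\mu_0$. For $1\le t\le s$,

$$q_t=\frac{\eta_{t-1}(h_{t-1,t})}{\bar g_t},\qquad\phi_t(h_{t,s})=\frac{\eta_{t-1}(h_{t-1,s})}{\eta_{t-1}(h_{t-1,t})}.$$

Since $\phi_0(h_{0,s})=Z_s$, telescoping gives

$$\Lambda_s:=\prod_{t=1}^s\frac{q_t}{p_t}=\prod_{t=0}^{s-1}\rho_{t,s},\qquad\text{where }\rho_{t,s}=\frac{\eta_t(h_{t,s})}{\phi_t(h_{t,s})}.$$

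Fix $t<s$ and condition on the past of step $t$. By (M), the function $h_{t,s}/\phi_t(h_{t,s})$ takes values in an interval $[l,B_tl]$ with $0<l\le1\le B_tl$. Let $\zeta=1+d$ be its average over the $N_t$ or $N_t-1$ particles that are not fixed. The terms of this average are independent with mean 1, so

$$\mathbb Ed=0,\qquad\mathbb Ed^2\le l\beta_t,\qquad|\mathbb Ed^3|\le(l\beta_t)^2,\qquad\mathbb Ed^4\le4(l\beta_t)^2.$$

In the identity

$$\zeta^{-2}=1-2d+3d^2-4d^3+d^4\,\frac{1+4\zeta}{\zeta^2},$$

the last fraction is at most $5/l^2$. Hence $\mathbb E\zeta^{-2}\le1+3\beta_t+24\beta_t^2\le e^{6\beta_t}$.

In either kind of run, $\zeta/(1+\beta_t)\le\rho_{t,s}\le\zeta+\beta_t$. Therefore

$$\mathbb E[\rho_{t,s}^2\mid\text{past}]\le e^{3\beta_t},\qquad\mathbb E[\rho_{t,s}^{-2}\mid\text{past}]\le e^{8\beta_t}.\tag{9}$$

It follows that $\mathbb E\Lambda_s^2\le e^{0.3}$ and $\mathbb E\Lambda_s^{-2}\le e^{0.8}$. As $q_t/p_t=\Lambda_t/\Lambda_{t-1}$ and $e^{0.55}<2$, the Cauchy–Schwarz inequality gives (8). Step $t\ge1$ costs at most $(N_t+1)\mathbb E[1/q_t]\le3N_t/p_t$, and step 0 costs at most $N_0$.

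The value of (1) is

$$Z\Lambda_T\prod_{t=1}^T\frac{N_t}{q_t(P_t-1)}.$$

Given all retained particles, the $P_t$ are independent. In an ordinary run, the reciprocal of the $t$th factor has conditional mean at most $1+1/N_t\le e^{\beta_t}$. In a conditional run, the factor itself has conditional mean at most $N_t/(N_t-1)\le e^{\beta_t}$, because (6) gives the conditional mean $q_t/(N_t-1)$ for $1/(P_t-2)$.

Thus $\mathbb E[Z/U]\le e^{0.5}$ and $\mathbb E_xV\le e^{0.25}Z$. Finally, Lemma 1 gives $\mathbb EU^2=Z\int Q(dx)\mathbb E_xV\le2Z^2$. ∎

**Lemma 5.** *Under (M), pilot runs of cost $O(S^2)$ produce particle numbers that always satisfy $\sum_t\beta_t\le1/10$, and for which $\mathbb E\sum_tN_t/p_t=O(S^2)$.*

*Proof.* For $\lambda=1,2,4,\dots$, attempt the following independent run with $c_t=\bar g_t$, until one attempt is completed.

Set $K_0=q_0=1$. Before step $t\ge1$, let $K_t$ be the number of candidates needed for one acceptance, and discard these candidates. Before each step $t\ge0$, abandon the attempt if $\sum_{u\le t}\sqrt{B_uK_u}>\lambda$. In particular, counting can stop as soon as the count exceeds $\lambda^2$. Otherwise perform step $t$ with

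$$N_t=1+\left\lceil10\lambda\sqrt{B_t/K_t}\right\rceil\le12\lambda\sqrt{B_t/K_t}.$$

Then $\beta_t\le\sqrt{B_tK_t}/(10\lambda)$, so the $\beta_t$ of the performed steps sum to at most $1/10$.

Let $I_t$ indicate that all steps before $t$ are performed. The bounds (9) hold conditionally on the past and $K_t$. Hence $I_s\prod_{t<s}\rho_{t,s}^2e^{-3\beta_t}$ and $I_s\prod_{t<s}\rho_{t,s}^{-2}e^{-8\beta_t}$ have expectation at most 1. The proof of (8) now gives $\mathbb E[I_t(q_t/p_t)^{\pm1}]\le2$.

A geometric variable $K$ with success probability $q$ satisfies

$$\mathbb E\sqrt K\le q^{-1/2},\qquad\mathbb EK^{-1/2}\le\sum_{k\le1/q}qk^{-1/2}+\sqrt q\le3\sqrt q.$$

Consequently $\mathbb E\sum_tI_t\sqrt{B_tK_t}\le\sqrt2\,S$. By Markov's inequality, the attempt is abandoned with probability at most $\sqrt2\,S/\lambda$.

The same estimates show that $\sum_tN_t/q_t$ and $\sum_tN_t/p_t$, taken over the performed steps, have expectation $O(\lambda S)$. Drawing $K_t$ takes at most $\min(K_t,\lambda^2+1)\le2\lambda\sqrt{K_t}$ propagations. The cost of the attempt is therefore $O(\lambda S)$.

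Once $\lambda\ge6S$, each attempt is abandoned with probability less than $1/4$. The sum of $\lambda$ over all attempts thus has expectation $O(S)$, which proves both bounds. ∎

**Proof of Theorem 2.**

*Under (M).* Choose particle numbers by Lemma 5 and condition on them. By Lemma 4, Lemma 3 applies with $Y=U$ and $C=2$. A draw from $Q$, an ordinary run and a conditional run then each cost $O(\sum_tN_t/p_t)$.

Since $\sigma^2\le1$, Theorem 1 requires $O(m^2)$ of these operations. Averaging over the pilot runs proves (b). It also shows that a draw from $Q$ costs $O(S^2)$.

*Under (W).* Use a bootstrap filter with $N=\lceil2\alpha(T+1)\rceil$ particles. In a conditional run, let $V_t$ be the product of the first $t$ factors of (1). Let $\gamma_0$ be the initial empirical distribution, and put

$$\gamma_t(\varphi)=\frac{V_{t-1}}N\sum_iw_t^{(i)}\varphi(x_t^{(i)}).$$

Condition (W) implies $h_{0,s}\le\alpha Z_s$. Separating the fixed particle from the others gives, for $1\le t\le s$,

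$$\mathbb E_x\gamma_0(h_{0,s})\le\Big(1+\frac\alpha N\Big)Z_s,\qquad\mathbb E_x\gamma_t(h_{t,s})\le\mathbb E_x\gamma_{t-1}(h_{t-1,s})+\frac{\alpha Z_s}{NZ_{t-1}}\mathbb E_xV_{t-1}.$$

Since $\gamma_s(1)=V_s$, the numbers $u_s=\mathbb E_xV_s/Z_s$ satisfy $u_0=1$ and $u_s\le1+\frac\alpha N(1+\sum_{t<s}u_t)$. By induction, $u_s\le(1+\alpha/N)^{s+1}<2$. Lemma 1 then gives $\mathbb EU^2\le2Z^2$.

Let $\bar U$ be the average of $k=1+\lceil16T\log\alpha\rceil$ ordinary runs. From $e^{-v}\le1-v+v^2/2$ for $v\ge0$, we get $\mathbb Ee^{-U/(4Z)}\le e^{-3/16}$. Hence $\mathbb P(\bar U\le Z/2)\le e^{-k/16}\le\alpha^{-T}$.

The known number $z_0=\alpha^{-T}\prod_t\bar g_t$ lies in $[\alpha^{-T}Z,Z]$. So $Y=(z_0+\bar U)/2$ satisfies

$$\mathbb EY\le Z,\qquad\mathbb E[Z/Y]\le4+2\alpha^T\,\mathbb P(\bar U\le Z/2)\le6.$$

Lemma 3 with $C=6$ gives a draw from $Q$ at cost $O(kNT)=O(\kappa_Q)$.

In both cases, the filter used to draw from $Q$ need not be the one used in Algorithm 1. Part (a) now follows from Theorem 1. ∎

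## APPENDIX C. PROOF OF THE LOWER BOUNDS

**Proof of Theorem 3(a).** Take states $\{0,1,\dagger\}$, with $g_t(0)=g_t(1)=\bar g_t=1$ and $g_t(\dagger)=0$. Let $\nu_t(1)=1/(B_t+1)=1-\nu_t(0)$, let $\mu_0=\nu_0$, and set

$$f_t(v|u)=\frac{p_t\,\nu_t(v)}{2\nu_{t-1}(u)}\qquad(u,v\in\{0,1\}).$$

The remaining mass goes to $\dagger$; it is nonnegative because $p_t\le1/B_{t-1}$. Transitions from $\dagger$ are always the same as those from 0.

Multiplying along trajectories shows that $Z_t=p_1\cdots p_t$. Since $B_T=1$, it also shows that $Q$ is uniform on $\{0,1\}^{T+1}$.

Let $\theta_1,\dots,\theta_T\ge0$ have sum $\Delta=12\varepsilon\le1$. Define a second model by multiplying $f_t(1|0)$ by $1+\theta_t$, taking the extra mass from $\dagger$. This is possible because $f_t(1|0)\le\min(p_t/B_t,1/4)$ and $f_t(\dagger|0)\ge1/2$.

In both models, $f_t(v|1)/f_t(v|0)\in[B_{t-1}/2,B_{t-1}]\subset[1,B_{t-1}]$ for $v\in\{0,1\}$. Both therefore satisfy (M). By Jensen's inequality under $Q$, the marginal likelihood $Z'$ of the second model satisfies

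$$\log\frac{Z'}Z\ge\frac14\sum_t\log(1+\theta_t)\ge\frac{\Delta\log2}4>2\varepsilon.$$

The algorithm thus distinguishes the two models with both error probabilities at most $\delta$. Let $\mathrm{KL}$ be the Kullback–Leibler divergence of its record of queries and answers under the first model from that under the second, including its own randomness. By data processing,

$$\mathrm{KL}\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac13\log\frac1\delta.$$

We may assume that the cost under the first model is finite. Let $n_t>0$ be any upper bound on the expected number of propagations at time $t$ under that model.

Bounding the divergence of one such propagation by its $\chi^2$ divergence gives at most $2\theta_t^2f_t(1|0)\le2\theta_t^2p_t/B_t$. The chain rule then gives $\mathrm{KL}\le2\sum_{t\ge1}n_t\theta_t^2p_t/B_t$.

Choose $\theta_t$ proportional to $B_t/(p_tn_t)$. By the Cauchy–Schwarz inequality,

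$$\mathrm{KL}\le\frac{2\Delta^2}{\sum_{t\ge1}B_t/(p_tn_t)}\le\frac{2\Delta^2\sum_{t\ge1}n_t}{\big(\sum_{t\ge1}\sqrt{B_t/p_t}\big)^2}\le\frac{1152\,\varepsilon^2\sum_{t\ge1}n_t}{S^2}.$$

The last step uses $\sqrt{B_0}\le\sqrt{B_1/p_1}$, which makes the sum in the denominator at least $S/2$. Comparing the two bounds on $\mathrm{KL}$ proves the claim. ∎

**Proof of Theorem 3(b).** Define a second model in which $x_0$ is the added state with probability $\theta=3\prod_tp_t$, and is drawn from $\mu_0$ otherwise. Its marginal likelihood is at least $\theta\prod_t\bar g_t=3Z>eZ$. The output distributions under the two models must therefore differ by at least $1/2$ in total variation.

Couple the two executions until an initial draw produces the added state. They separate with probability at most $\theta$ times the cost under the first model. That cost is thus at least $1/(2\theta)$. ∎

**Proof of Theorem 3(c).** Let $x_1\sim\text{Bernoulli}(p)$ independently of $x_0$, and let $g_1(x)=x$. Then $Z=p$, and (M) holds with $B_0=1$.

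There are $z>0$ and an integer $n$ such that, for $p=1/2$, the algorithm returns $\widetilde Z\ge z$ within $n$ propagations with some probability $c>0$. For $p\le1/2$, the likelihood ratio of any such execution relative to $p=1/2$ is at least $(2p)^n$.

The common distribution of $W=\widetilde Z/Z$ therefore satisfies

$$\mathbb P(W\ge z/p)\ge c\,(2p)^n\qquad\text{for all }0<p\le1/2.$$

Letting $p\to0$ shows that $\mathbb EW^{n+1}=\infty$. ∎
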